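# Limits of Strategy-Proof Envy-Free Lotteries in Large Spectrum Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Price-based lotteries for bundles of at most $k$ goods are efficient, nearly feasible and essentially envy-free, but they are only asymptotically strategy-proof. We show that exact strategy-proofness and exact envy-freeness have a joint cost that does not vanish with market size. We assume enough agents, valuations that range over a continuum, and guarantees that hold at every profile.

For $k\ge3$, every mechanism that is strategy-proof in expectation and envy-free ex ante loses a fixed fraction of the welfare or over-allocates a fixed fraction of the supply, even with arbitrary transfers. For individually rational mechanisms without subsidies, asymptotic efficiency is possible exactly when the feasible package counts form a polymatroid. This already fails for $k=2$.

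If such a mechanism is also envy-free ex post, the product of its welfare ratio and the multiple of the supply it uses is $\Omega(\sqrt{\log k/\log\log k})$ for mean welfare and $\Omega(\log k/\log\log k)$ for median welfare. For a single type of good, the last bound is tight up to the factor $\log\log k$. All the lower bounds follow from an envelope theorem for groups of identical agents.

## 1 Introduction

A market designer would like an auction to be efficient, envy-free and strategy-proof. These goals conflict in small markets, and the usual remedy is to appeal to size. Competitive prices give efficiency and envy-freeness, and the gain from manipulating them typically fades as the market grows [Roberts and Postlewaite 1976]. With finitely many types, envy-freeness itself implies strategy-proofness in the large [Azevedo and Budish 2019]. If envy is tolerated, exactly strategy-proof mechanisms can be approximately competitive [Córdoba and Hammond 1998; Kovalenkov 2002].

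Spectrum auctions are a natural test, since providers want bundles of bands and a regulator has to defend the prices it charges. For bundles of size at most $k$, Tang and Subramanian [2016] proposed the POPT mechanism, which builds on the rounding method of Nguyen, Peivandi and Vohra [2016]. POPT draws an allocation from a lottery and charges dual prices. It over-allocates each good by at most $k-1$ units, and every draw is envy-free up to an arbitrarily small error. Its incentive guarantee is asymptotic. Recent combinatorial assignment mechanisms also have approximate or probabilistic incentive guarantees [Nguyen, Teytelboym and Vardi 2025; Echenique et al. 2026].

Exact guarantees have mostly been studied under exact efficiency. VCG is envy-free for unit demand [Leonard 1983], for superadditive valuations [Pápai 2003], and for additive valuations with a common capacity [Cohen et al. 2010a]. With unequal capacities, no efficient mechanism is strategy-proof and envy-free, whether subsidies are forbidden [Cohen et al. 2010a] or allowed [Feldman and Lai 2012]. Exact efficiency forces the Groves form, so these results do not cover a lottery that gives up a vanishing share of the welfare or uses a few extra units. Barberà and Jackson [1995] found persistent inefficiency for deterministic, anonymous, non-bossy exchange rules. Goldberg and Hartline [2003] showed that truthfulness and envy-freeness together are costly for revenue.

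In this paper we ask whether a large market lets a lottery be exactly strategy-proof, exactly envy-free and almost efficient. We require the guarantees at every profile of valuations, and we take the number of agents to be at least of the order of the available supply. We obtain three answers.

1. If agents may want three units, no such mechanism exists at any sufficiently large market size. This holds for strategy-proofness in expectation, ex ante envy-freeness, arbitrary transfers and decreasing marginal values (Theorem 3.1).
2. With individual rationality and no subsidies, such mechanisms exist if and only if the offered packages define a polymatroid. Offering all bundles of size at most two violates this condition (Theorem 3.2).
3. If in addition every draw is envy-free, then no constant multiple of the supply buys a constant fraction of the welfare for all $k$ (Theorem 3.3).

We know of no earlier result that excludes near-efficiency for lotteries with payments in large markets.

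Our tool is an envelope theorem for groups. The classical theorem says how an agent's utility responds to her own report [Milgrom and Segal 2002]. It does not restrict how her utility responds to other reports. We show that envy-freeness extends it to any number of identical agents who change their reports together. The proof chains incentive and envy inequalities, as in the cycle characterization of Cohen et al. [2010b]. The new step is an induction over separated scales that makes the accumulated error vanish. We do not assume anonymity, continuity or non-bossiness.

Section 2 gives the model and the envelope theorem, and Section 3 derives the three results. Section 4 describes mechanisms that show how far they are sharp. Section 5 concludes.

## 2 Mechanism Setup

We first define the properties under study and then state the envelope theorem.

### 2.1 Markets and Mechanisms

There is a set $N$ of $n$ agents and a set $G$ of types of goods. Type $j$ has supply $s_j$, a positive integer, and $S=\sum_j s_j$. A bundle is a vector $B\in\mathbb Z_+^G$ of size $|B|=\sum_jB_j$. Except in Section 3.2, the set $\mathcal B$ of available bundles consists of all bundles of size at most $k$.

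A *valuation* is any nondecreasing function $u_i:\mathcal B\to\mathbb R_+$ with $u_i(0)=0$. We write $\mathrm{OPT}(u)$ for the largest welfare $\sum_i u_i(B_i)$ of an allocation within the supply.

A *mechanism* maps each profile $u$ to random bundles $B_i$ and payments $\pi_i$ with finite expectations. It may exceed the supply. The utility of a truthful agent is
$$U_i(u)=\mathbb E[u_i(B_i)-\pi_i].$$

**Definition 2.1.** A mechanism is

- *strategy-proof* if, whatever the others report, no misreport raises an agent's expected utility;
- *envy-free ex ante* if $U_i(u)\ge\mathbb E[u_i(B_j)-\pi_j]$ for all $u$ and all agents $i,j$;
- *envy-free ex post* if $u_i(B_i)-\pi_i\ge u_i(B_j)-\pi_j$ in every draw;
- *standard* if $U_i(u)\ge0$ and $\pi_i\ge0$ always, that is, if it is individually rational and pays no subsidies.

Ex post envy-freeness implies ex ante envy-freeness. Under either, agents with the same valuation have the same expected utility.

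**Definition 2.2.** A mechanism is *$\varepsilon$-efficient* if, at every profile, its expected welfare is at least $(1-\varepsilon)\mathrm{OPT}$ and its expected use of each good $j$ is at most $(1+\varepsilon)s_j$.

### 2.2 An Envelope Theorem for Groups

Fix a nonempty group $I\subseteq N$ and the reports of all other agents. Let $t,w:\mathcal B\to\mathbb R$ be such that $t+cw$ is a valuation for every $c\in[a,b]$. For $\theta\in[a,b]^I$, let each $i\in I$ report $t+\theta_iw$, and put
$$x_i(\theta)=\mathbb E[w(B_i)].$$
Let $V(c)$ be the common utility of the members when all $\theta_i$ equal $c$.

**Theorem 2.3.** *Suppose the mechanism is strategy-proof and envy-free ex ante. If $\alpha\le x_i(\theta)\le\beta$ for all $i\in I$ and all $\theta\in[a,b]^I$, then*
$$\alpha(b-a)\le V(b)-V(a)\le\beta(b-a).$$

*Proof.* See Appendix A. ∎

Taking $w\ge0$, we see that identical agents never lose when their common valuation rises. Competitive prices behave differently. Suppose that many identical providers each hold one cheap band, and that they all come to value a second band highly. The price of both bands rises, and the providers can end up worse off. Theorem 2.3 forbids this, however small each provider is.

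## 3 Analysis

We begin with the weakest requirements. We then add individual rationality and the absence of subsidies, and finally ex post envy-freeness.

### 3.1 Analysis under Arbitrary Transfers

**Theorem 3.1.** *Let $k\ge3$, $S\ge729$ and $n\ge S$. No mechanism is strategy-proof, envy-free ex ante and $\frac1{25000}$-efficient. This remains true if valuations depend only on the size of the bundle and have nonincreasing marginal values.*

*Proof.* See Appendix B. ∎

The constant is small and has not been optimized, but it does not depend on the market. Hence a vanishing share of extra supply cannot give asymptotic efficiency, even with unlimited subsidies or entry fees.

### 3.2 Analysis of Package Lists

An auctioneer may restrict the packages on offer. In this subsection $\mathcal B$ is any finite set of bundles containing $0$, and valuations and OPT refer to this set. Define
$$K=\Big\{q\in\mathbb R_+^{\mathcal B\setminus\{0\}}:\ \sum_B q_BB\le s\Big\},\qquad q(X)=\sum_{B\in X}q_B .$$
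The set $K$ is a *polymatroid* if it equals $\{q\ge0:q(X)\le r(X)\text{ for all }X\}$ for some nondecreasing submodular function $r$ with $r(\emptyset)=0$.

Market $z=1,2,\dots$ has supply $zs$ and $n_z\ge zS$ agents. A sequence of mechanisms for these markets is *asymptotically efficient* if they are $\varepsilon_z$-efficient with $\varepsilon_z\to0$.

**Theorem 3.2.** *An asymptotically efficient sequence of standard, strategy-proof, ex ante envy-free mechanisms exists if and only if $K$ is a polymatroid. When one exists, it can be chosen deterministic and without over-allocation.*

*Proof.* See Appendix C. ∎

Thus lotteries and a vanishing share of extra supply do not enlarge the class of workable package lists.

All maximal points of a polymatroid have the same coordinate sum. If all bundles of size at most $k\ge2$ are offered, then $K$ has maximal points of sums $S$ and $S/2$, obtained by selling only single units or only pairs. For the full list, therefore, only $k=1$ is workable.

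### 3.3 Analysis of Ex Post Envy-Freeness

A mechanism has *mean ratio* $\rho\ge1$ if its expected welfare is at least $\mathrm{OPT}/\rho$ at every profile. It has *median ratio* $\rho\geq 1$ if, at every profile, its welfare is at least $\mathrm{OPT}/\rho$ with probability at least $1/2$.

**Theorem 3.3.** *Consider a standard mechanism that is strategy-proof and envy-free ex post.*

*(a) Let $S\ge k$, $\sigma\ge1$ and $n>\sigma S$. Suppose that no draw uses more than $\sigma S$ units in total. Then*
$$\rho\sigma=\Omega\!\left(\frac{\log k}{\log\log k}\right)\ \text{for median ratio }\rho,\qquad
\rho\sigma=\Omega\!\left(\sqrt{\frac{\log k}{\log\log k}}\right)\ \text{for mean ratio }\rho .$$

*(b) Suppose there are $m\le k$ goods in unit supply, $n>m$, and no draw over-allocates. If the mechanism has mean ratio $\rho$, then $\rho=\Omega(\log m/\log\log m)$.*

*The implied constants are absolute.*

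*Proof.* See Appendix D. ∎

Part (a) holds for every supply vector with $S\ge k$. POPT needs $k-1$ extra units of each good. An efficient version with exact guarantees would have to multiply the whole supply by a factor that grows with $k$.

## 4 Implementation

We give two deterministic mechanisms. The first shows that, for one type of good, the median bound in Theorem 3.3(a) is tight up to the factor $\log\log k$.

**Proposition 4.1.** *For one type of good, there is a deterministic, standard, strategy-proof and envy-free mechanism that has welfare at least OPT and uses at most $(1+\ln k)S$ units.*

*Proof.* Form $S$ lots, where lot $i$ has $\min(k,\lfloor S/i\rfloor)$ units. Together they contain $\sum_{j\le k}\lfloor S/j\rfloor\le(1+\ln k)S$ units. The $i$-th largest bundle of any feasible allocation fits in lot $i$. So the best assignment of at most one lot per agent has welfare at least OPT. VCG with Clarke payments for this assignment problem is standard and strategy-proof, and it is envy-free by Leonard [1983]. ∎

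The second mechanism shows that the impossibility disappears if a little envy is allowed. It uses fractional VCG prices, as in Lavi and Swamy [2011], but lets each agent buy only whole bundles.

**Proposition 4.2.** *Suppose all values lie in $[0,1]$ and $s_{\min}=\min_js_j\ge k$. For every rational $\lambda>0$ there is a deterministic, standard, strategy-proof mechanism such that:*

- *no agent prefers another's bundle and payment by more than $2k^2/\lambda$;*
- *each good is over-allocated by at most $\lambda+k|G|$;*
- *welfare is at least $(1-k|G|/s_{\min})\,\mathrm{OPT}$.*

*For fixed $k$ it runs in polynomial time.*

*Proof.* See Appendix E. ∎

Fix $k$ and $G$, and take $\lambda=\lceil\sqrt{s_{\min}}\rceil$. Then envy, relative over-allocation and relative welfare loss all vanish as the supply grows.

## 5 Conclusion and Future Improvements

Strategy-proofness and envy-freeness force a group of identical agents to obey the envelope condition of a single agent. A group can move prices even when none of its members can, so market size does not reconcile these two properties with efficiency.

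Several quantitative questions remain open. We do not know the best efficiency attainable under ex ante envy-freeness. Under ex post envy-freeness, the bound for mean welfare in Theorem 3.3(a) is about the square root of the upper bound, and that upper bound covers only one type of good.

Our proofs also use arbitrarily fine differences between bids and specially chosen profiles. They do not apply to a fixed finite set of types, or to efficiency on average over a prior.

## References

E. Azevedo and E. Budish. 2019. Strategy-proofness in the large. *Review of Economic Studies* 86.

S. Barberà and M. Jackson. 1995. Strategy-proof exchange. *Econometrica* 63.

E. Cohen, M. Feldman, A. Fiat, H. Kaplan and S. Olonetsky. 2010a. Truth and envy in capacitated allocation games. arXiv:1003.5326.

E. Cohen, M. Feldman, A. Fiat, H. Kaplan and S. Olonetsky. 2010b. On the interplay between incentive compatibility and envy freeness. arXiv:1003.5328.

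J. Córdoba and P. Hammond. 1998. Asymptotically strategy-proof Walrasian exchange. *Mathematical Social Sciences* 36.

F. Echenique, A. Erlanson and A. Vakarova. 2026. Fairness and incentives in combinatorial assignment. arXiv:2611.31557.

J. Edmonds. 1970. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*.

M. Feldman and J. Lai. 2012. Mechanisms and impossibilities for truthful, envy-free allocations. In *SAGT*.

A. Goldberg and J. Hartline. 2003. Envy-free auctions for digital goods. In *ACM EC*.

A. Kovalenkov. 2002. Simple strategy-proof approximately Walrasian mechanisms. *Journal of Economic Theory* 103.

R. Lavi and C. Swamy. 2011. Truthful and near-optimal mechanism design via linear programming. *Journal of the ACM* 58.

H. Leonard. 1983. Elicitation of honest preferences for the assignment of individuals to positions. *Journal of Political Economy* 91.

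P. Milgrom and I. Segal. 2002. Envelope theorems for arbitrary choice sets. *Econometrica* 70.

K. Murota. 2003. *Discrete Convex Analysis*. SIAM.

T. Nguyen, A. Peivandi and R. Vohra. 2016. Assignment problems with complementarities. *Journal of Economic Theory* 165.

T. Nguyen, A. Teytelboym and S. Vardi. 2025. Efficiency, envy, and incentives in combinatorial assignment. arXiv:2509.13198.

S. Pápai. 2003. Groves sealed bid auctions of heterogeneous objects with fair prices. *Social Choice and Welfare* 20.

H. Reijnierse, A. van Gellekom and J. Potters. 2002. Verifying gross substitutability. *Economic Theory* 20.

D. J. Roberts and A. Postlewaite. 1976. The incentives for price-taking behavior in large exchange economies. *Econometrica* 44.

D. Tang and V. Subramanian. 2016. Approximately envy-free spectrum allocation with complementarities. arXiv:1606.01457.

# APPENDIX

## A Proof of Theorem 2.3

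Strategy-proofness and envy-freeness give, for $i,j\in I$,
$$U_i(\theta_i',\theta_{-i})\ge U_i(\theta)+(\theta_i'-\theta_i)x_i(\theta),\tag{1}$$
$$U_j(\theta)\ge U_i(\theta)+(\theta_j-\theta_i)x_i(\theta).\tag{2}$$
Call a family $(U_i,x_i)_{i\in I}$ of functions on a cube $[a,b]^I$ a *system* if it satisfies (1) and (2) and the $x_i$ are bounded. We prove the theorem for all systems, by induction on $|I|$.

Three operations turn a system into a system:

- restricting to a subinterval;
- fixing one agent's parameter and deleting that agent;
- replacing $\theta$ and $x$ by their negatives.

The last operation exchanges the two bounds, so it suffices to prove the lower one. For $|I|=1$ this is (1). Assume $|I|\ge2$.

**Step 1: continuity near the diagonal.** Let $|x_i|\le M$ for all $i$. For $\theta,\theta'\in[c,c+\eta]^I$ and any $i,j\in I$,
$$|U_i(\theta)-U_j(\theta')|\le(2|I|+1)M\eta.\tag{3}$$
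To see this, pass from $\theta$ to $\theta'$ one coordinate at a time. By (1), each change alters the mover's utility by at most $M\eta$. By (2), any two utilities at one profile differ by at most $M\eta$. We use the first bound $|I|$ times and the second $|I|+1$ times. In particular, $V$ is Lipschitz in every system.

**Step 2: one agent moves last.** Fix $j\in I$ and $c\in[a,b)$. Setting $\theta_j=c$ gives a system on $I\setminus\{j\}$. Let $f(h)$ be the common utility of its agents when all their parameters equal $c+h$. Then $f$ is Lipschitz and $f(0)=V(c)$. We claim that
$$V(c+h)\ge f(h)-hf'(h)+\alpha h\tag{4}$$
at every $h\in(0,b-c)$ where $f$ is differentiable.

Let $\eta\downarrow0$, and apply the induction hypothesis to the smaller system on $[c+h,c+h+\eta]$. It shows that the infimum of the $x_i$ there is at most $(f(h+\eta)-f(h))/\eta$. So there are an agent $i\ne j$ and a profile $\theta$, with $\theta_j=c$ and all other coordinates in this interval, such that
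$$x_i(\theta)\le f'(h)+o(1).$$
By (3) for the smaller system, $U_i(\theta)\ge f(h)-o(1)$. Since $\theta_i-\theta_j=h+o(1)$, inequality (2) gives
$$U_j(\theta)\ge f(h)-hf'(h)-o(1).$$
Now raise $\theta_j$ to $c+h$. By (1), her utility increases by at least $\alpha h$. All parameters then lie in $[c+h,c+h+\eta]$, so by (3) her utility is at most $V(c+h)+o(1)$. This proves (4).

**Step 3: the error cannot persist at all scales.** Put $\phi(h)=(f(h)-f(0))/h$. Since $f$ is Lipschitz, $\phi$ is bounded, and it is absolutely continuous away from $0$. Inequality (4) says that, for almost every $h$,
$$\frac{V(c+h)-V(c)}h\ge\alpha-h\phi'(h).$$
Suppose that $V'(c)$ exists and is less than $\alpha$. Then there are $\kappa,h_0>0$ such that $\phi'(h)\ge\kappa/h$ almost everywhere on $(0,h_0)$. Integrating gives
$$\phi(h_0)-\phi(h)\ge\kappa\ln(h_0/h),$$
which contradicts the boundedness of $\phi$ as $h\downarrow0$.

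Hence $V'\ge\alpha$ almost everywhere. Since $V$ is Lipschitz, $V(b)-V(a)\ge\alpha(b-a)$. ∎

## B Proof of Theorem 3.1

Suppose such a mechanism exists, and put $\varepsilon=1/25000$. Let $z=\lfloor S/27\rfloor$, so that $27z\le S\le28z$. We describe a valuation by its marginal values for the first three units, of any types. Further units add nothing.

We use the following four groups. All remaining agents have the zero valuation.

| Group | Size | Marginal values |
|---|---|---|
| $A$ | $7z$ | $(a,0,0)$ with $0\le a\le40$ |
| $F$ | $7z$ | $(40,40,c)$ with $0\le c\le40$ |
| $P$ | $z$ | $(1,1,1)$ |
| $R$ | $z$ | $(39,39,39)$ |

Put $y_i=\min(|B_i|,3)$ and $\Delta=40\cdot28\,\varepsilon<1/20$. Since $\mathrm{OPT}\le40S$, the expected welfare loss is always at most $\Delta z$. This has two consequences.

**(i)** Suppose that $c=0$ and the members of $A$ have arbitrary, possibly different, values in $[0,40]$, or that $(a,c)=(0,40)$. At most $27z$ units are wanted, so OPT gives every agent her maximum value. Hence some $j\in P$ has $\mathbb E[3-y_j]\le\Delta$.

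**(ii)** At $(a,c)=(40,40)$ there are $28z$ demands for a unit at value $40$, so $\mathrm{OPT}=40S$. Welfare is at most $40\sum_i|B_i|-\sum_{j\in R}y_j$, and $\mathbb E\sum_i|B_i|\le(1+\varepsilon)S$. Hence some $j\in R$ has $\mathbb E[y_j]\le2\Delta$.

Write $U_A(a,c)$ for the common utility of group $A$, and similarly for the other groups. Envy-freeness says that
$$U_i\ge U_j+\mathbb E[(u_i-u_j)(B_j)].$$
We apply it at four profiles. Whenever $j$ belongs to $P$ or $R$, we choose $j$ by (i) or (ii).

- At $(40,0)$: $U_P\ge U_A-39$ and $U_F\ge U_P+77-40\Delta$.
- At $(40,40)$: $U_R\ge U_F-3$ and $U_A\ge U_R-80\Delta$.
- At $(0,40)$: $U_P\ge U_A$ and $U_F\ge U_P+117-40\Delta$.
- At $(0,0)$: $U_A\ge U_F-80$.

The parameters $a$ and $c$ multiply the indicators of $|B|\ge1$ and $|B|\ge3$. So Theorem 2.3 with $\alpha=0$ and $\beta=1$ gives
$$U_F(40,40)\ge U_F(40,0),\qquad U_A(0,40)\ge U_A(40,40)-40,\qquad U_F(0,0)\ge U_F(0,40)-40 .$$
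Adding these ten inequalities yields
$$U_A(40,0)-U_A(0,0)\le8+160\Delta<16.\tag{5}$$

Now let $c=0$, and let the members of $A$ have arbitrary values $a_i\in[20,40]$. Put $x_i=\Pr[|B_i|\ge1]$, and take $j\in P$ from (i). Adding the two envy inequalities between $i\in A$ and $j$ gives
$$a_ix_i\ge\mathbb E[(u_i-u_j)(B_i)]\ge\mathbb E[(u_i-u_j)(B_j)]\ge a_i(1-\Delta)-3 .$$
Thus $x_i\ge1-\frac1{20}-\frac3{20}=\frac45$.

Apply Theorem 2.3 to $A$, with $\alpha=0$ on $[0,20]$ and $\alpha=\frac45$ on $[20,40]$. It gives $U_A(40,0)-U_A(0,0)\ge16$, contradicting (5). ∎

## C Proof of Theorem 3.2

Call $C\subseteq\mathcal B\setminus\{0\}$ an *up-set* if it contains every available bundle that contains one of its members. Its indicator $\mathbf 1_C$ is then a valuation. Let
$$h(w)=\max_{q\in K}\langle w,q\rangle,\qquad r(C)=h(\mathbf 1_C).$$

**Lemma C.1.** *If $K$ is not a polymatroid, there are an up-set $C$ and a valuation $w$ vanishing outside $C$ such that every maximizer $q$ of $w$ over $K$ has $q(C)<r(C)$.*

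*Proof.* Suppose not. Then $h(w+\lambda\mathbf 1_C)=h(w)+\lambda r(C)$ for every up-set $C$, every valuation $w$ vanishing outside $C$, and every $\lambda\ge0$. By induction,
$$h\Big(\sum_l\lambda_l\mathbf 1_{C_l}\Big)=\sum_l\lambda_lr(C_l)\tag{6}$$
for nested up-sets $C_l$ and $\lambda_l\ge0$. For any up-sets $C,C'$ it follows that
$$r(C\cup C')+r(C\cap C')=h(\mathbf 1_C+\mathbf 1_{C'})\le r(C)+r(C').$$

Let $\bar r(X)$ be the value of $r$ on the smallest up-set containing $X$. Then $\bar r$ is nondecreasing and submodular, and its polymatroid contains $K$.

Conversely, let $q$ lie in that polymatroid and fix a good $j$. The valuation $w(B)=B_j$ is a sum of indicators of nested up-sets. So (6) gives $\langle w,q\rangle\le h(w)\le s_j$. Thus $q\in K$, and $K$ is a polymatroid. ∎

### Necessity

Suppose that $K$ is not a polymatroid but the mechanisms exist. Take $C$ and $w$ from Lemma C.1. Let $\gamma<r(C)$ be the largest value of $q(C)$ among maximizers of $w$, and put $\eta=(r(C)-\gamma)/3$. Since $K$ is a polytope, we can fix $H$ so large that every maximizer of
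$$t=Hw+3\cdot\mathbf 1_C$$
over $K$ also maximizes $w$.

Take disjoint groups $I,P,J$ with $|I|=\lceil\gamma z\rceil$ and $|P|=|J|=\lceil\eta z\rceil$. For large $z$ their total size is at most $zr(C)-|\mathcal B|\le n_z$. All other agents report zero.

First let $I\cup P$ report $3\cdot\mathbf 1_C$ and let $J$ report $\mathbf 1_C$. Rounding down a maximizer of $q(C)$ over $zK$ shows that all three groups can receive bundles in $C$. By asymptotic efficiency, some member of $J$ receives such a bundle with probability $1-o(1)$. Her utility is nonnegative. Envy-freeness therefore gives the members of $I\cup P$ utility at least $2-o(1)$.

Next raise the report of $I\cup P$ to $t$, and then lower the report of $P$ to $t-\mathbf 1_C$. By two applications of Theorem 2.3, the members of $P$ now have utility at least $1-o(1)$.

At this last profile, group $I$ alone achieves welfare $zh(t)-O(1)$, because a maximizer of $t$ has $q(C)\le\gamma$. The expected package counts of the mechanism lie in $(1+\varepsilon_z)zK$. So its expected welfare is at most
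$$(1+\varepsilon_z)zh(t)-\sum_{i\in P}\Pr[B_i\in C].$$
Asymptotic efficiency forces the sum to be $o(z)$. Hence some member of $P$ has expected value $o(1)$. Her payment is nonnegative, so her utility is at most $o(1)$. This is a contradiction.

### Sufficiency

Suppose $K$ is a polymatroid. Its rank function is rational, so $z_0K$ has an integral rank function for some positive integer $z_0$. Let $z'$ be the largest multiple of $z_0$ not exceeding $z$. Run VCG with Clarke payments over the allocations whose package counts lie in $z'K$. This mechanism is deterministic, feasible, standard and strategy-proof.

Scale an optimal allocation for supply $zs$ by $z'/z$. The result lies in the intersection of two integral polymatroids on agent–package pairs. One allows each agent at most one package, and the other requires the package counts to lie in $z'K$. Such an intersection has integral vertices [Edmonds 1970]. So the welfare is at least $(z'/z)\mathrm{OPT}$.

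It remains to show that an agent $i$ does not envy an agent $j$. If $j$ receives nothing, she pays nothing and the claim is immediate. Otherwise let $B$ be her package.

For $X\subseteq N\cup\{*\}$, let $\omega(X)$ be the best welfare of $X\cap N$ within $z'K$, where one additional copy of $B$ must fit if $*\in X$. A set function induced from an integral polymatroid by a weighted assignment is $M^\natural$-concave, that is, it has the gross substitutes property [Murota 2003, Section 9.6]. With $R=N\setminus\{i,j\}$, it therefore satisfies the triple inequality [Reijnierse et al. 2002]
$$\omega(R+i+*)+\omega(R+j)\le\max\{\omega(R+j+*)+\omega(R+i),\ \omega(N)+\omega(R+*)\}.$$
Giving the additional copy to $i$ shows that
$$\omega(R+j+*)\le\omega(N)-u_i(B),\qquad \omega(R+*)\le\omega(R+i)-u_i(B).$$
Combining these inequalities,
$$\omega(N)-\omega(R+j)\ge u_i(B)-[\omega(R+i)-\omega(R+i+*)].$$
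The left side is the utility of $i$, and the bracket is the payment of $j$. ∎

## D Proof of Theorem 3.3

Let $C_1\supseteq\dots\supseteq C_L$ be up-sets, and put $C_{L+1}=\emptyset$. Let $Q_l$ be the number of agents who receive a bundle in $C_l$.

**Lemma D.1.** *Let the mechanism be standard, strategy-proof and envy-free ex post, with mean or median ratio $\rho$. Suppose that $\nu_l$ bundles from $C_l$ fit in the supply and that $Q_l\le\mu_l$ always. Let $g_0=n$ and the integers $g_1,\dots,g_L$ satisfy*
$$1\le g_l\le\frac{\nu_l}{2\rho},\qquad\nu_l\le\mu_l<g_{l-1}.$$
*Put $\alpha_l=\nu_l/(3\rho\mu_l)$ in the mean case and $\alpha_l=1/2$ in the median case. Then for any $\delta_1,\dots,\delta_L>0$ there is a profile at which*
$$\sum_l\delta_l\Pr[Q_l\ge g_l]\ge\sum_l\delta_l\alpha_l .$$

*Proof.* Choose sets $N=I_0\supset I_1\supset\dots\supset I_L$ with $|I_l|=g_l$. Starting from $t_0=0$, define
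$$M_l=\delta_l+\max_Bt_{l-1}(B),\qquad H_l=6\rho nM_l,$$
$$t_l^-=t_{l-1}+H_l\mathbf 1_{C_l},\qquad t_l=t_l^-+\delta_l\mathbf 1_{C_l}.$$
Begin at the zero profile. In stage $l$, first move all of $I_{l-1}$ from $t_{l-1}$ to $t_l^-$, and then move $I_l$ to $t_l$. We bound the final utility of $I_L$ from both sides.

**Lower bound.** Initially the utility is nonnegative. By Theorem 2.3, the first move of a stage does not lower the movers' utility.

For the second move, let each $i\in I_l$ report $t_l^-+\theta_i\mathbf 1_{C_l}$ with $0<\theta_i\le\delta_l$. Let $X$ be the number of members of $I_{l-1}$ who receive a bundle in $C_l$. Welfare is at most $H_lX+nM_l$, while $\mathrm{OPT}\ge\nu_lH_l$.

In the median case, it follows that $X\ge5\nu_l/(6\rho)>g_l$ with probability at least $1/2$. In the mean case,
$$\frac{5\nu_l}{6\rho}\le\mathbb E X\le g_l+\mu_l\Pr[X>g_l].$$
In both cases $\Pr[X>g_l]\ge\alpha_l$.

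If $X>g_l$, some $j\in I_{l-1}\setminus I_l$ receives a bundle in $C_l$. For $i\in I_l$, adding the two ex post envy inequalities between $i$ and $j$ gives
$$\theta_i\big(\mathbf 1_{C_l}(B_i)-\mathbf 1_{C_l}(B_j)\big)\ge0 .$$
So $B_i\in C_l$ as well. Hence $\Pr[B_i\in C_l]\ge\alpha_l$ for every $i\in I_l$.

Apply Theorem 2.3 with lower bound $0$ on $[0,\eta]$ and $\alpha_l$ on $[\eta,\delta_l]$, and let $\eta\downarrow0$. The second move raises the utility of $I_l$ by at least $\alpha_l\delta_l$. The final utility of $I_L$ is therefore at least $\sum_l\alpha_l\delta_l$.

**Upper bound.** Fix a draw at the final profile. For $0\le l\le L$ define
$$\beta_l=\max\{t_L(B_i)-\pi_i:\ i\in N,\ B_i\notin C_{l+1}\}.$$
These sets are nonempty because $Q_1<n$. Payments are nonnegative, so $\beta_0\le0$. A member of $I_L$ has realized utility at most $\beta_L$.

Fix $l\ge1$. Every member of $I_{l-1}$ has a valuation that agrees with $t_L$ outside $C_l$ and is at least $t_l-\delta_l$ everywhere. Also, $t_l$ agrees with $t_L$ outside $C_{l+1}$.

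Since $Q_l<g_{l-1}$, some member of $I_{l-1}$ receives a bundle outside $C_l$. Her realized utility is at most $\beta_{l-1}$, and by envy-freeness it is at least $\beta_l-\delta_l$. Thus $\beta_l-\beta_{l-1}\le\delta_l$.

If $Q_l<g_l$, we can choose this agent in $I_l$. Her valuation is then at least $t_l$, and the same argument gives $\beta_l\le\beta_{l-1}$. Summing over $l$,
$$\beta_L\le\sum_l\delta_l\mathbf 1[Q_l\ge g_l].$$
Taking expectations proves the lemma. ∎

In both parts below, the final inequality is trivial if $L=0$.

**Proof of (a).** Put $\gamma=\rho\sigma$, $D=\lceil9\gamma\rceil$ and $L=\lfloor\log_Dk\rfloor$. Let $k_0=0$. For $1\le l\le L$, let $k_l=D^{l-1}$ and $y_l=S/k_l$, and set
$$C_l=\{B:|B|\ge k_l\},\quad \nu_l=\lfloor y_l\rfloor,\quad\mu_l=\sigma y_l,\quad g_l=\Big\lfloor\frac{\nu_l}{2\rho}\Big\rfloor .$$
Since $y_l\ge D\ge9\rho$, we have $\nu_l\ge8y_l/9$ and $g_l>y_l/(3\rho)$. For $l<L$ we have $\mu_{l+1}\le y_l/(9\rho)<g_l$, and also $\mu_1<n$. So Lemma D.1 applies, and in the mean case $\alpha_l\ge1/(4\gamma)$.

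Choose $\delta_l=g_l(k_l-k_{l-1})\ge S/(4\rho)$. In every draw,
$$\sum_l\delta_l\mathbf 1[Q_l\ge g_l]\le\sum_l(k_l-k_{l-1})Q_l\le\sum_i|B_i|\le\sigma S .$$
The lemma gives $L\le8\gamma$ in the median case and $L\le16\gamma^2$ in the mean case. Since $k<D^{L+1}$, we obtain, respectively,
$$\ln k<(8\gamma+1)\ln\lceil9\gamma\rceil\qquad\text{and}\qquad\ln k<(16\gamma^2+1)\ln\lceil9\gamma\rceil .$$
These imply the stated bounds. ∎

**Proof of (b).** We may assume $m\ge4$. Let $q$ be the largest power of two not exceeding $\sqrt m$. Identify $q^2$ of the goods with the affine plane over the field with $q$ elements. Put $D=\lceil9\rho\rceil$, $L=\lfloor\log_Dq\rfloor$ and $\nu_l=D^{L+1-l}$.

Choose $L$ different directions in the plane. Merge the $q$ parallel lines of direction $l$ into $\nu_l$ nonempty blocks. Let $C_l$ consist of the bundles that contain a block of some direction $j\ge l$.

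Allocated bundles are disjoint, so we may take $\mu_l=\sum_{j\ge l}\nu_j\le9\nu_l/8$. Take $g_l=\lfloor\nu_l/(2\rho)\rfloor>\nu_l/(3\rho)$. Then $\mu_1<n$, and $\mu_{l+1}\le\nu_l/(8\rho)<g_l$. So Lemma D.1 applies with $\alpha_l\ge1/(4\rho)$.

If $Q_l\ge g_l$, some agent holds a bundle in $C_l\setminus C_{l+1}$, and this bundle contains a line of direction $l$. Different values of $l$ would give different agents, and lines of different directions meet. Hence at most one of the events $Q_l\ge g_l$ occurs in any draw.

With all $\delta_l=1$, the lemma gives $L\le4\rho$. Thus $\ln q<(4\rho+1)\ln\lceil9\rho\rceil$. Since $q>\sqrt m/2$, the bound follows. ∎

## E Proof of Proposition 4.2

For a lottery $x_i$ over bundles, write $u_i(x_i)$ for its expected value and $y(x_i)$ for its expected bundle. Define
$$c(y)=\frac1{2\lambda}\sum_j\big((y_j-s_j)^+\big)^2,\qquad W=\max_x\Big\{\sum_iu_i(x_i)-c\Big(\sum_iy(x_i)\Big)\Big\},$$
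$$W_i(B)=\max_{x_{-i}}\Big\{\sum_{h\ne i}u_h(x_h)-c\Big(B+\sum_{h\ne i}y(x_h)\Big)\Big\}.$$
Note that $W\ge\mathrm{OPT}$.

Agent $i$ faces the prices $P_i(B)=W_i(0)-W_i(B)$ and receives a maximizer of $u_i(B)-P_i(B)$. These prices are nonnegative, vanish at $B=0$, and do not depend on her report. So the mechanism is standard and strategy-proof for any tie-breaking rule.

To break ties, take a maximizer in the definition of $W$ and let $y^*$ be its total use. Fixing the total use at $y^*$ leaves a linear program with $n+|G|$ equations. At an optimal vertex $x^*$, at most $|G|$ agents have nondegenerate lotteries.

If $x_i^*$ is a single bundle, that bundle maximizes $u_i(B)+W_i(B)$, and we give it to $i$. The other agents receive arbitrary maximizers. For fixed $k$, the computation consists of polynomially many linear and convex quadratic programs of polynomial size.

**Supply.** Let $p=\nabla c(y^*)$. By optimality, each $x_i^*$ maximizes $u_i(x_i)-p\cdot y(x_i)$. A good with $p_j>1$ would therefore be unused, which would force $p_j=0$. So $p_j\le1$ and $y_j^*\le s_j+\lambda$. The agents with nondegenerate lotteries add at most $k|G|$ units.

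**Envy.** Put $E_i(B)=W-u_i(x_i^*)-p\cdot(B-y(x_i^*))$. Convexity of $c$ and the optimality of each $x_h^*$ at prices $p$ give $W_i(B)\le E_i(B)$. Keeping $x_{-i}^*$ fixed gives
$$W_i(B)\ge E_i(B)-\frac{\|B-y(x_i^*)\|_2^2}{2\lambda}\ge E_i(B)-\frac{k^2}\lambda .$$
Hence $|P_i(B)-p\cdot B|\le k^2/\lambda$. The prices that two agents face for the same bundle differ by at most $2k^2/\lambda$, which bounds the envy.

**Welfare.** Let $\tau=k/s_{\min}$. Take lotteries attaining $W_i(0)$ and mix each with the empty bundle, giving the empty bundle weight $\tau$. Since $B\le\tau s$, convexity and monotonicity of $c$ give $W_i(B)\ge(1-\tau)W_i(0)$. Thus $P_i(B)\le\tau W_i(0)\le\tau W$ for every $B$.

Each agent with a nondegenerate lottery therefore receives value at least $u_i(x_i^*)-\tau W$. Total welfare is at least $(1-|G|\tau)W$, which gives the claim. ∎
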